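# Lipschitz global optimization with known optimal value: a partition-based algorithm whose trial points converge to one minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract** We study global minimization over a hyperrectangle when the optimal value is known and the Lipschitz constant is not. Evaluations are exact or carry independent centred noise of bounded variance. For continuously differentiable functions and exact evaluations, Liuzzi, Lucidi and Piccialli gave a partition-based algorithm that accumulates only at global minimum points. We give one whose whole sequence of trial points converges almost surely to a single global minimum point, for every Lipschitz function. For regular partitions and a known variance bound, we bound the expected number of $\varepsilon$-suboptimal trials in the entire infinite run, for all $\varepsilon$ at once. The bound is an explicit integral, which is necessary in a local minimax sense. With noise it carries a further factor of order $\log\log(1/\varepsilon)$ as $\varepsilon\to0$; under Gaussian noise no method avoids this factor uniformly over Lipschitz functions. Finally, on a class defined by a family of moduli of continuity, convergence is achievable exactly when one modulus dominates each member up to a constant. It is thus achievable for all Hölder functions at once, but not for all continuous functions.

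**Keywords** Global optimization · Partition-based algorithm · Known optimal value · Noisy evaluations

## 1 Introduction

Let $\mathcal D=\{x\in\mathbb R^n: l\le x\le u\}$ with $l<u$, and let $f$ be continuous on $\mathcal D$. Our subject is the problem

$$\operatorname{glob}\min_{x\in\mathcal D}f(x)\tag{1}$$

when its optimal value $f^*$ is given. We write $\theta=f-f^*$ and $X^*=\{\theta=0\}$.

A *trial* at $x$ returns a fresh independent sample from a law that depends only on $x$, with mean $f(x)$ and variance at most $\sigma^2$. Exact evaluation is the case $\sigma=0$. The trial points, with repetitions, are $y_1,y_2,\dots$, and

$$N(\varepsilon)=\#\{t\ge1:\theta(y_t)>\varepsilon\}$$

counts the $\varepsilon$-suboptimal trials of the infinite run.

Partition-based methods attack (1) by repeatedly subdividing selected hyperintervals [17]. Without global information on $f$, a convergent method has to sample densely [18,19]. Methods that work without such information include DIRECT [9], SOO [14] and SequOOL [2].

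Liuzzi, Lucidi and Piccialli [12, Proposition 7] showed that knowing $f^*$ removes the need for dense sampling. If $f$ is continuously differentiable and $\sigma=0$, every strictly nested sequence of hyperintervals generated by their rule shrinks to a point of $X^*$. Their argument, applied to $\theta^2$, extends to Lipschitz functions. It gives neither convergence of $\{y_t\}$ nor an estimate of $N(\varepsilon)$, and it does not cover noise.

The closest quantitative results assume that a Lipschitz constant $L$ is known. Bachoc, Cesari and Gerchinovitz [1] certify accuracy $\varepsilon$ with $O(L^n\int(\theta+\varepsilon)^{-n})$ exact trials. Zhao [20] proves a matching lower bound and treats sub-Gaussian noise at a prescribed confidence level, with an iterated logarithm in the upper bound. Regret bounds in integral form are given in [16].

Knowledge of the optimal value has also been used in bandit problems. It yields bounded regret for finitely many arms [3,7,11]. (The logarithmic lower bound announced in [3, Theorem 8] was later found to be flawed; see [7].) On a continuum it permits adaptation to smoothness for finite-horizon regret [13]. Bounded regret relative to one suboptimal threshold, fixed in advance, is obtained in [6].

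We strengthen [12, Proposition 7] in three ways.

1. **Convergence.** For every Lipschitz $f$ and every $\sigma$, the whole sequence $\{y_t\}$ converges almost surely to one point of $X^*$. The algorithm needs neither $L$ nor $\sigma$ (Proposition 2).

2. **Number of trials.** Put
$$\Phi_L(t)=\Big(\frac Lt\Big)^n\Big(1+\frac{\sigma^2}{t^2}\Big),\qquad I_L(\theta,\varepsilon)=\int_{\{\theta>\varepsilon/2\}}\Phi_L(\theta(x))\,dx .$$
Suppose that $\sigma$ is known, the partition is regular, and $L$ is any Lipschitz constant of $f$ not smaller than the algorithm's initial guess. Then $\mathbb E N(\varepsilon)$ is $O(I_L)$ for $\sigma=0$, and $O(I_L\log\log(1/\varepsilon))$ as $\varepsilon\to0$ for $\sigma>0$ (Proposition 3). The integral is optimal in a local minimax sense (Proposition 5). Under Gaussian noise, every method pays the iterated logarithm on some functions (Proposition 6).

3. **Regularity.** We determine exactly the families of moduli of continuity for which the conclusion of [12] can be attained by any method. For all of them our stronger conclusion holds (Proposition 4).

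Section 2 sets up the partitions and a test for hyperintervals. Section 3 defines and analyses the selection strategy. Section 4 proves the limits that apply to all methods, and Sect. 5 concludes.

## 2 Partitions and tests

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. Balls $B(x;\rho)$ are open and Euclidean, and $V$ is the volume of the unit ball.

### 2.1 The partition technique

We fix a rule that divides each hyperinterval into $m\ge2$ hyperintervals, its children. This defines a tree $\{\mathcal D^i\}$ with root $\mathcal D^0=\mathcal D$. The set $\mathcal D^i$ has depth $h^i$, diagonal $d^i$ and a fixed representative point $x^i\in\mathcal D^i$. We put $\theta^i=\theta(x^i)$. A *strictly nested sequence* is an infinite branch of the tree all of whose members are eventually partitioned.

Convergence uses the following condition from [12].

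**Property 1** *There are $0<\beta_1\le\beta_2<1$ such that $\beta_1d^p\le d^i\le\beta_2d^p$ whenever $\mathcal D^i$ is a child of $\mathcal D^p$.*

To count trials we add a separation condition, as in [1]. We call the partition *regular* if both conditions hold.

**Property 2** *There is $\nu>0$ such that $\|x^i-x^{i'}\|\ge\nu\min\{d^i,d^{i'}\}$ for all $i\ne i'$.*

For example, halve all edges and take the centres as representatives. Every $\mathcal D^i$ is then similar to $\mathcal D$. Of any two distinct hyperintervals, one has its centre outside the interior of the other, so both properties hold.

Let $\gamma=\operatorname{vol}(\mathcal D)/(d^0)^n$. Contracting $\mathcal D$ towards $x$ shows that

$$\operatorname{vol}(\mathcal D\cap B(x;\rho))\ge\gamma\rho^n\qquad(x\in\mathcal D,\ 0<\rho\le d^0).\tag{2}$$

### 2.2 The test

The algorithm works in stages $j=0,1,\dots$. Stage $j$ uses a modulus $\omega$, the constant $L_j=2^jL_0$ with $L_0>0$, and a noise level $s_j$ set in one of two ways.

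**Choice 1** *The bound $\sigma\ge0$ is known and $s_j=\sigma$.*

**Choice 2** *No bound is known and $s_j=j+1$.*

Each hyperinterval has a *record*: an infinite sequence of independent trial values at $x^i$, with $f^*$ subtracted. Different records are independent. Reading an entry for the first time costs one trial, and the entry is then stored. In this way every test below is defined, whether or not the algorithm runs it.

Put $a=2n+4$, and let $r(j,h,k)$ be the least odd integer not smaller than

$$a(j+1)+2\log_2\big((h+1)(k+1)\big).$$

Take the first $r(j,h^i,k)$ consecutive blocks of length $16\cdot4^k$ in the record of $\mathcal D^i$. Let $\hat\theta^i_{j,k}$ be the median of their means. This estimator goes back to [15], and testing on a geometric grid of sample sizes is standard; see, e.g., [8].

**Test $(i,j)$**

**Step 0:** Set $\tau=L_j\omega(d^i)$ and $k=0$. If $s_j=0$, read $\theta^i$, accept if $\theta^i\le\tau$, reject otherwise, and stop.

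**Step 1:** If $\hat\theta^i_{j,k}>\tau+s_j2^{-k}$, reject and stop.

**Step 2:** If $s_j2^{-k}\le\tau$, accept and stop. Otherwise increase the level $k$ by one and return to Step 1.

Since $\tau>0$, the test always stops.

**Proposition 1** *Let $s_j>0$. Test $(i,j)$ has the following properties.*

(i) *If $\theta^i\le\tau$ and $s_j\ge\sigma$, it rejects with probability at most $2\cdot2^{-a(j+1)}(h^i+1)^{-2}$.*

(ii) *If $\theta^i\ge4\tau$, it accepts with probability at most $\big(\sigma\tau/(s_j\theta^i)\big)^a$.*

(iii) *If $s_j=\sigma$ and $\sigma2^{-k}\le\theta^i/4$, it goes beyond level $k$ with probability at most $(\sigma2^{-k}/\theta^i)^{a(j+1)}$.*

*Proof* Let $r=r(j,h^i,k)$. By Chebyshev's inequality, a block mean is at distance at least $t$ from $\theta^i$ with probability at most $q=\sigma^2/(16\cdot4^kt^2)$. If the median is that far, so are more than half of the block means. Hence

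$$\mathbb P\big(|\hat\theta^i_{j,k}-\theta^i|\ge t\big)\le2^rq^{r/2}=\Big(\frac{\sigma2^{-k}}{2t}\Big)^r.\tag{3}$$

*Point (i)* By (3) with $t=s_j2^{-k}$, rejection at level $k$ has probability at most $2^{-r}$. Sum over $k$.

*Point (ii)* Acceptance can occur only at the first level with $s_j2^{-k}\le\tau$. It requires $\hat\theta^i_{j,k}\le2\tau\le\theta^i/2$. Apply (3) with $t=\theta^i/2$ and use $r\ge a$; the claim is trivial if its base exceeds one.

*Point (iii)* Going beyond level $k$ requires $\tau<\sigma2^{-k}$ and $\hat\theta^i_{j,k}\le\tau+\sigma2^{-k}<\theta^i/2$. Apply (3) with $t=\theta^i/2$ and use $r\ge a(j+1)$. □

## 3 A depth-first selection strategy

The rule of [12] compares all hyperintervals of the current partition. Ours stays inside one hyperinterval for as long as the data allow it to contain the value $f^*$. When the search fails, it restarts with a larger threshold, as in iterative deepening [10].

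**Partition-based depth-first algorithm (PBD)**

**Data:** $f^*$, $L_0>0$, a modulus $\omega$, and Choice 1 or 2. Set $j=0$.

**Step 1:** Start stage $j$ with the list $S=(0)$.

**Step 2:** If $S$ is empty, increase $j$ by one and return to Step 1. Otherwise remove the first index $i$ from $S$ and run Test $(i,j)$.

**Step 3:** If the test accepts, partition $\mathcal D^i$, unless this was done in an earlier stage, and put its children at the front of $S$. In either case return to Step 2.

Let $J$ be the last stage started, with $J=\infty$ if every stage ends.

### 3.1 Convergence of the whole sequence

**Proposition 2** *Let Property 1 hold. Suppose that, for some $x^*\in X^*$ and $L<\infty$,*

$$\theta(x)\le L\,\omega(\|x-x^*\|)\qquad\text{for all }x\in\mathcal D.\tag{4}$$

*Under either Choice, almost surely, Algorithm PBD generates exactly one strictly nested sequence, this sequence shrinks to a point $\bar x\in X^*$, and $y_t\to\bar x$.*

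*Proof* Fix a branch of the tree whose members contain $x^*$. By (4), they satisfy $\theta^i\le L\omega(d^i)$. Stage $j$ can end only if Test $(i,j)$ rejects one of them. Summing Proposition 1(i) over the depths gives

$$\mathbb P(J>j)\le4\cdot2^{-a(j+1)}\qquad\text{if }L_j\ge L\text{ and }s_j\ge\sigma.\tag{5}$$

If $s_j=\sigma=0$ and $L_j\ge L$, the probability is zero. Hence $J<\infty$ almost surely.

Call an index *persistent* if infinitely many of its descendants are tested in stage $J$. The root is persistent. A persistent index is accepted in stage $J$ and has a persistent child.

After an index is accepted, only its descendants are tested until none of them is left in $S$, and the stage never returns to them afterwards. So after a persistent index is accepted, only its descendants are ever tested. There is therefore exactly one persistent index $i_h$ at each depth $h$, and $\{\mathcal D^{i_h}\}$ is the only strictly nested sequence.

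Infinitely many records are read, so the sequence of trials is infinite. Each $\mathcal D^{i_h}$ contains all but finitely many of its terms, and $d^{i_h}\le\beta_2^hd^0$. Hence $y_t$ converges to the common point $\bar x$ of these sets.

It remains to show that $\theta(\bar x)=0$. If $s_J=0$, this follows from $\theta^{i_h}\le L_J\omega(d^{i_h})\to0$.

Otherwise, fix a stage $j$, a rational $b>0$ and a depth $h_0$ with $4L_j\omega(\beta_2^{h_0}d^0)\le b$. Consider the event that, along some infinite branch, every member of depth at least $h_0$ has $\theta^i\ge b$ and is accepted by Test $(i,j)$. There are $m^H$ hyperintervals of depth $H$, and the records are independent. By Proposition 1(ii), for every $H\ge h_0$ the event has probability at most

$$m^H\prod_{h=h_0}^H\Big(\frac{\sigma L_j\,\omega(\beta_2^hd^0)}{s_jb}\Big)^a.$$

The factors of the product tend to zero, so this bound tends to zero as $H\to\infty$. If $\theta(\bar x)>0$, then by continuity one of these countably many null events occurs. □

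With $\omega(t)=t$, condition (4) holds for every Lipschitz function, and in particular for the functions treated in [12].

### 3.2 The number of suboptimal trials

In this subsection $C$ denotes constants that depend only on $\mathcal D$, $\beta_1$, $\beta_2$ and $\nu$. Put $\ell(\varepsilon)=1$ if $\sigma=0$, and

$$\ell(\varepsilon)=\log\frac L{L_0}+\log\log\Big(16+\frac{Ld^0+\sigma}{\varepsilon}\Big)\qquad\text{if }\sigma>0.$$

**Proposition 3** *Let Properties 1 and 2 hold, and run Algorithm PBD with $\omega(t)=t$ and Choice 1. If $f$ is Lipschitz with a constant $L\ge L_0$, then*

$$\mathbb E N(\varepsilon)\le C\,\ell(\varepsilon)\,I_L(\theta,\varepsilon)\qquad\text{for every }\varepsilon>0.\tag{6}$$

*For $\sigma=0$ the algorithm and the bound are deterministic.*

*Proof* Let $j_0$ satisfy $L\le L_{j_0}<2L$. Fix $i$ with $\theta^i>\varepsilon$. Let $T^i$ be the number of entries of its record that are ever read, and put $\mu^i=\min\{1,Ld^i/\theta^i\}$. For the root, $\mu^0=1$. We first prove

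$$\mathbb E T^i\le C\,\ell(\varepsilon)\Big(1+\frac{\sigma^2}{(\theta^i)^2}\Big)(\mu^i)^{n+1/2}.\tag{7}$$

For $i\ne0$, let $p$ be the parent of $i$, so that $|\theta^i-\theta^p|\le Ld^p$.

*Exact evaluations.* Here $J\le j_0$ and $T^i\le1$. If $i\neq0$ is tested, then $\theta^p\le2Ld^p$. Thus $\theta^i\le3Ld^i/\beta_1$ and $\mu^i\ge\beta_1/3$, which gives (7).

*Noisy evaluations.* Let $k_0\ge0$ be the least integer with $\sigma2^{-k_0}\le\theta^i/4$. Then

$$4^{k_0}\le1+64\sigma^2/(\theta^i)^2.\tag{8}$$

Let $G\ge0$ be the least integer such that no Test $(i,j)$, $j\ge0$, goes beyond level $k_0+G$. Proposition 1(iii) gives, for integers $q\ge0$,

$$\mathbb P(G>q)\le\sum_{j\ge0}2^{-(q+2)a(j+1)}\le2^{-aq}.$$

Since $a\ge6$, the variable $Z=4^G(1+G)$ satisfies $\mathbb EZ^2\le C$.

For $j\ge j_0$, let $A_j$ be the event that at least one of the Tests $(p,0),\dots,(p,j)$ accepts. For the root, let $A_j$ be the sure event. The event $A_j$ is independent of $Z$, because they depend on different records.

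If $\theta^i\ge8L_jd^p$, then $\theta^p\ge\theta^i/2\ge4L_jd^p$. Summing Proposition 1(ii) over the stages then gives $\mathbb P(A_j)\le2(2L_jd^p/\theta^i)^a$. So in all cases

$$\mathbb P(A_j)\le\min\{1,8L_jd^p/\theta^i\}^a\le C\big(2^{j-j_0}\mu^i\big)^{2n+2},\tag{9}$$

and the last bound also holds for the root.

Put $r_0=r(j_0,h^i,k_0)$ and $J'=\max\{J,j_0\}$. All tests of $i$ read initial segments of one record, and $r$ is nondecreasing in its arguments. On the event $J'=j_0+q$ we therefore have

$$T^i\le\mathbf 1_{A_{j_0+q}}\,16\cdot4^{k_0+G}\,r(j_0+q,h^i,k_0+G)\le C\,4^{k_0}r_0\,(1+q)\,Z\,\mathbf 1_{A_{j_0+q}}.$$

By (5), $\mathbb P(J'=j_0+q)\le4\cdot2^{-aq}$. The Cauchy–Schwarz inequality, the independence of $Z$ and $A_{j_0+q}$, and (9) yield

$$\mathbb ET^i\le C\,4^{k_0}r_0\sum_{q\ge0}(1+q)\,2^{-(n+2)q}\,(2^q\mu^i)^{n+1}\le C\,4^{k_0}r_0\,(\mu^i)^{n+1}.\tag{10}$$

We have $j_0\le1+\log_2(L/L_0)$ and $\beta_2^{-h^i}\le d^0/d^i\le Ld^0/(\mu^i\varepsilon)$. Together with (8), these give

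$$r_0\le C\big(\ell(\varepsilon)+\log(1/\mu^i)\big)\le C\,\ell(\varepsilon)\,(\mu^i)^{-1/2}.$$

Now (7) follows from (8) and (10).

*Summation.* Let $B^i=\mathcal D\cap B(x^i;\theta^i/(2L))$. On this set $\theta^i/2\le\theta\le3\theta^i/2$. Hence $B^i\subseteq\{\theta>\varepsilon/2\}$ and, by (2),

$$1+\frac{\sigma^2}{(\theta^i)^2}\le C\int_{B^i}\Phi_L(\theta(x))\,dx.$$

Summing (7) over all $i$ with $\theta^i>\varepsilon$, we obtain

$$\mathbb EN(\varepsilon)\le C\,\ell(\varepsilon)\int_{\{\theta>\varepsilon/2\}}\Phi_L(\theta(x))\sum_{i:\,x\in B^i}(\mu^i)^{n+1/2}\,dx.$$

Fix $x$ and put $R=\theta(x)/L$. If $x\in B^i$, then $\|x^i-x\|\le R$ and $\theta^i/L\ge2R/3$. If also $2^{-q-1}<\mu^i\le2^{-q}$, then $d^i\ge\mu^i\theta^i/L>2^{-q}R/3$.

By Property 2, the points $x^i$ belonging to a given $q$ are at mutual distance at least $\nu2^{-q}R/3$. Comparing volumes, there are at most $(1+6\cdot2^q/\nu)^n$ of them. The inner sum is thus at most

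$$\sum_{q\ge0}(1+6\cdot2^q/\nu)^n\,2^{-q(n+1/2)}\le C,$$

which proves (6). □

One of the first $N(\varepsilon)+1$ trial points is $\varepsilon$-optimal. For $\sigma=0$ the knowledge of $f^*$ certifies this, and $I_L\le(3L)^n\int_{\mathcal D}(\theta+\varepsilon)^{-n}$. So the upper bound of [1] is attained, up to a constant, with $f^*$ in place of $L$. Moreover, the region $\{\theta\le\varepsilon/2\}$ is not charged at all.

## 4 Limits for arbitrary methods

A *method* is any measurable rule, possibly randomized, that chooses each trial point from the earlier points and values. It is defined whatever values it receives, and a rule that stops is regarded as repeating its last point. In this section $f^*=0$.

### 4.1 The regularity required for convergence

Let $\Omega$ be a nonempty family of moduli. Let $\mathcal F(\Omega)$ consist of the functions $f$ with minimum $0$ such that, for some $\omega\in\Omega$ and $L<\infty$,

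$$|f(x)-f(x')|\le L\,\omega(\|x-x'\|)\qquad\text{for all }x,x'\in\mathcal D.$$

By concavity, $\mathcal F(\Omega)$ contains all Lipschitz functions with minimum $0$. A method *localizes* $f$ if, given exact values, almost surely all accumulation points of $\{y_t\}$ lie in $X^*$. The proof below iterates the classical device of hiding a well where the method does not look [18,19].

**Proposition 4** *The following are equivalent.*

(i) *There is a modulus $\bar\omega$ such that $\omega/\bar\omega$ is bounded on $(0,d^0]$ for each $\omega\in\Omega$.*

(ii) *Some method makes $\{y_t\}$ converge almost surely to a global minimum point, for every $f\in\mathcal F(\Omega)$ and every noise of bounded variance.*

(iii) *Some method localizes every $f\in\mathcal F(\Omega)$.*

*If (i) fails, every method that localizes all Lipschitz functions with minimum $0$ has almost surely dense trial points on some nonconstant $f\in\mathcal F(\Omega)$.*

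*Proof* Proposition 2, with $\bar\omega$ and Choice 2, shows that (i) implies (ii). Clearly (ii) implies (iii). The last assertion shows that (iii) implies (i), so it remains to prove that assertion. Fix a method as described there.

*Positive functions.* On a Lipschitz function $g>0$, the trial points are almost surely dense. Otherwise some ball $B(z;\rho)\subset\mathcal D$ is missed with positive probability. The same then holds for the Lipschitz function $g(x)\min\{1,\|x-z\|/\rho\}$, which equals $g$ outside the ball. Its only zero is $z$, so it is not localized, a contradiction.

*Hiding a zero.* Call $g\ge0$ a *well* if it is Lipschitz and has exactly one zero, which is interior to $\mathcal D$. Given a well $g$ and integers $k,i\ge1$, put $\bar g=\max\{g,2^{-i}\}$. Choose $T$ so that, with probability at least $1-2^{-k}$, the first $T$ trials on $\bar g$ are $1/k$-dense in $\mathcal D$.

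The set $\{g<2^{-i}\}$ contains $2^kT$ disjoint balls. One of them, say $B(z;\rho)$, is visited by these $T$ trials with probability at most $2^{-k}$. Fix such a ball, write $\rho=\rho(g,k,i)$, and define the new well

$$g[k,i](x)=\bar g(x)-2^{-i}\max\{0,\,1-\|x-z\|/\rho\}.\tag{11}$$

On any function equal to $\bar g$ outside $B(z;\rho)$, the trial points are $1/k$-dense with probability at least $1-2^{1-k}$.

*Choosing the modulus.* Let $g_1$ be the distance from the centre of $\mathcal D$. Only countably many wells $g$ arise from $g_1$ by finitely many operations (11). By diagonalization, there is a sequence $\rho_i\downarrow0$ such that, for each such $g$ and each $k$, we have $\rho_i\le\rho(g,k,i)$ for all large $i$. Define the modulus

$$\bar\omega(t)=\sum_{i\ge1}2^{-i}\min\{1,t/\rho_i\}.$$

Since (i) fails, $\omega/\bar\omega$ is unbounded near $0$ for some $\omega\in\Omega$. On $[\rho_{i+1},\rho_i]$ this ratio is at most $2^{i+1}\omega(\rho_i)$. Hence $\limsup_i2^i\omega(\rho_i)=\infty$.

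*The limit function.* We can now choose recursively $i_1<i_2<\cdots$, with $2^{-i_1}<\max g_1$, so that

$$g_{k+1}=g_k[k,i_k],\qquad\omega\big(\rho(g_k,k,i_k)\big)\ge2^{k-i_k}.$$

Truncation does not enlarge increments. By concavity, the cone subtracted at step $k$ changes by at most

$$2^{-i_k}\min\{1,t/\rho(g_k,k,i_k)\}\le2^{-k}\omega(t)$$

between points at distance $t$. So every $g_k$ changes by at most $t+\omega(t)$ between such points. Also $|g_{k+1}-g_k|\le2^{-i_k}$. Therefore $g_k$ converges uniformly to some $f\in\mathcal F(\Omega)$, and $\max f=\max g_1>0$.

Outside the ball chosen at step $k$ we have $g_{k+1}\ge2^{-i_k}$, so later steps change nothing there. For every $k$, the trial points on $f$ are thus $1/k$-dense with probability at least $1-2^{1-k}$. Hence they are almost surely dense. □

**Corollary 1** *With $f^*$ known, one algorithm converges almost surely to a global minimum point of every Hölder function, whatever its exponent, its constant and the variance bound. No method localizes all continuous functions with minimum $f^*$.*

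*Proof* For the first claim take $\bar\omega(t)=\sum_{i\ge1}2^{-i}t^{1/i}$. For the second let $\Omega$ contain all moduli. Then (i) fails, since $\sqrt{\bar\omega}/\bar\omega$ is unbounded for any modulus $\bar\omega$. □

### 4.2 Lower bounds on the number of trials

From now on the noise is $\mathcal N(0,\sigma^2)$. We use standard facts about relative entropy; see, e.g., [7]. If $\sigma>0$ and $P_g,P_{g'}$ are the laws of a run on $g$ and $g'$, the chain rule gives

$$\mathrm{KL}(P_g,P_{g'})=\frac1{2\sigma^2}\,\mathbb E_g\sum_t\big(g(y_t)-g'(y_t)\big)^2.\tag{12}$$

This holds for a finite number of trials and, by passing to the limit, for the infinite run. It also holds when the function answering a trial is chosen from the past. For any laws $P,P'$ and any event $E$,

$$|P(E)-P'(E)|\le\sqrt{\mathrm{KL}(P,P')/2},\qquad P(E)\log\frac1{P'(E)}\le\mathrm{KL}(P,P')+\log2.\tag{13}$$

The first lower bound concerns an arbitrary function, lifted by $\eta$ and given one well at an unknown place. Averaging over that place with a density proportional to the integrand is the device used by Zhao [20] for certified optimization.

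**Proposition 5** *Let $\sigma\ge0$, let $\theta$ be $L$-Lipschitz with minimum $0$, and let $0<\eta\le Ld^0$. For $z\in\mathcal D$ put*

$$g_z(x)=\min\{\theta(x)+\eta,\ 3L\|x-z\|\},\qquad\bar I=\int_{\mathcal D}\Phi_L(\theta(x)+\eta)\,dx.$$

*There are $\kappa\in(0,1)$ and $c,C>0$, depending only on $\mathcal D$, such that for $\varepsilon=\kappa\eta$:*

(i) *every method has $\mathbb EN(\varepsilon)\ge c\bar I-1$ on some $g_z$;*

(ii) *$I_{3L}(g_z,\varepsilon)\le C\bar I$ for every $z$.*

*Proof* *Point (i)* Put $g=\theta+\eta$ and $B_z=B(z;g(z)/(2L))$. Outside $B_z$ we have $g_z=g$. Inside it, $g(z)/2\le g\le3g(z)/2$. Let $\pi$ be the probability measure on $\mathcal D$ with density $\Phi_L(g)/\bar I$.

Run the method on $g$ for $T=\lfloor\bar I/(54(3/2)^nV)\rfloor$ trials; we may assume $T\ge1$. Let $n_z$ count the trials in $B_z$, and let $n'_z$ count those within distance $\varepsilon/(3L)$ of $z$. Put

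$$w_z=\frac{\mathbb E_gn_z}{1+\sigma^2/g(z)^2}.$$

If $x\in B_z$, then $g(z)\ge2g(x)/3$ and $\|z-x\|\le g(x)/L$. Fubini's theorem gives

$$\int w_z\,d\pi(z)\le(3/2)^nVT/\bar I\le1/54.$$

For each $x\in\mathcal D$, the density of $\pi$ varies on $B_x\cap\mathcal D$ by a factor of at most $3^{n+2}$. By (2), the points within distance $\varepsilon/(3L)$ of $x$ have $\pi$-mass at most $3^{n+2}V\kappa^n/\gamma$. Choose $\kappa$ so that this is at most $1/24$. Then $\int\mathbb E_gn'_z\,d\pi(z)\le T/24$. By Markov's inequality, some $z$ satisfies both $w_z\le1/18$ and $\mathbb E_gn'_z\le T/8$.

For this $z$, the laws of the first $T$ trials on $g$ and on $g_z$ differ by at most $1/4$ on every event. Indeed, if $\sigma\le g(z)$, couple the runs until they enter $B_z$, which happens with probability at most $\mathbb E_gn_z\le2w_z$. If $\sigma>g(z)$, the relative entropy (12) is at most $9w_z/4\le1/8$, and (13) applies.

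The event $n'_z\le T/2$ has probability at least $3/4$ on $g$, hence at least $1/2$ on $g_z$. Every trial not counted by $n'_z$ has $g_z>\varepsilon$. So $\mathbb EN(\varepsilon)\ge T/4$ on $g_z$.

*Point (ii)* Let $F(\rho)=\Phi_L(\eta+L\rho)$, a decreasing function. Where $g_z>\varepsilon/2$, we have $\eta+L\|x-z\|\le7L\|x-z\|/\kappa$, and therefore

$$\Phi_{3L}(g_z(x))\le3^n\Phi_L(g(x))+C\,F(\|x-z\|).$$

Let $x^*$ be a zero of $\theta$. By (2), $\operatorname{vol}(\mathcal D\cap B(z;\rho))\le(V/\gamma)\operatorname{vol}(\mathcal D\cap B(x^*;\rho))$ for all $\rho$. Since $g(x)\le\eta+L\|x-x^*\|$, it follows that

$$\int_{\mathcal D}F(\|x-z\|)\,dx\le\frac V\gamma\int_{\mathcal D}F(\|x-x^*\|)\,dx\le\frac V\gamma\,\bar I.\qquad\square$$

Suppose $3L\ge L_0$, the partition is regular and evaluations are exact. By Propositions 3 and 5, the worst case of PBD on the family $\{g_z\}$ matches, up to constants, that of the best method that is told $\theta$, $L$ and $\eta$.

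With noise, the factor $\ell(\varepsilon)$ remains. For fixed $L$, $L_0$ and $\sigma$ it is asymptotic to $\log\log(1/\varepsilon)$. The next result shows that this factor cannot be removed, nor traded for an additive term of order $\varepsilon^{-2}\log\log(1/\varepsilon)$. The proof applies Farrell's idea [5] to many wells at many scales; related arguments for best-arm identification appear in [4].

**Proposition 6** *There is $c>0$, depending only on $\mathcal D$, with the following property. For all $L,\sigma>0$ and every method, there are $L$-Lipschitz functions $\theta_K$ with minimum $0$ and numbers $\varepsilon_K\to0$ such that, on $\theta_K$,*

$$\mathbb EN(\varepsilon_K)\ge c\,\Big(I_L(\theta_K,\varepsilon_K)+\varepsilon_K^{-9/4}\Big)\log\log\frac1{\varepsilon_K}.\tag{14}$$

*Proof* Let $K$ be a large even integer. Cut each edge of $\mathcal D$ into $2^K$ equal parts. This gives $M=2^{nK}$ boxes $Q_i$ with centres $z_i$; assign shared faces so that the boxes are disjoint. Let $\Delta_0$ be $L$ times half the shortest edge of a box. For $1\le k\le K$ put

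$$\Delta_k=2^{-k}\Delta_0,\qquad v_k=\sigma^2/\Delta_k^2,\qquad\pi_k=2^{-k}/(1-2^{-K}),$$

and put $\Delta_\infty=0$. Given labels $\lambda_i\in\{1,\dots,K,\infty\}$, define

$$g(x)=\min\big\{\Delta_0,\ \max\{\Delta_{\lambda_i},L\|x-z_i\|\}\big\}\qquad(x\in Q_i).$$

This function equals $\Delta_0$ on the boundaries of the boxes and is $L$-Lipschitz.

Draw the labels as follows. One uniformly chosen box gets $\infty$, and the others get independent labels with law $(\pi_k)$. Let $N_i$ be the total number of trials in $Q_i$.

For $k\le K$, let $P^{i,k}$ be the joint law of the run and of the labels other than $\lambda_i$, given $\lambda_i=k$. Let $P^{i,\infty}$ be the law obtained by drawing those other labels in the same way and setting $\lambda_i=\infty$. Under $P^{i,\infty}$ there are exactly two zeros. By (12),

$$\mathrm{KL}(P^{i,k},P^{i,\infty})\le\mathbb E^{i,k}N_i/(2v_k).\tag{15}$$

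*Boxes sampled infinitely often.* Suppose that, for some labelling with two zeros, both of their boxes receive finitely many trials with positive probability. Then $\mathbb EN(\Delta_K/2)=\infty$ on that function, and (14) holds. We may therefore assume the contrary.

Put $q_i=P^{i,\infty}(N_i=\infty)$. When $i$ is uniform, the two zeros are exchangeable, so the $q_i$ have average at least $1/2$. At least $M/3$ indices thus have $q_i\ge1/4$. Fix one of them.

For $k\le K$, let $P'$ be the law under which the first $\lfloor v_k/64\rfloor$ trials in $Q_i$ are answered with label $k$, and the later ones with label $\infty$. The event $N_i>v_k/64$ has the same probability under $P'$ and $P^{i,k}$. Also $\mathrm{KL}(P',P^{i,\infty})\le1/128$. By (13),

$$P^{i,k}(N_i>v_k/64)\ge q_i-1/16\ge3/16.\tag{16}$$

*Few scales are cheap.* Call $k$ *cheap* for $i$ if $\mathbb E^{i,k}N_i\le(v_k\log K)/16$. Let

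$$E_k=\{v_k/64<N_i\le v_k\log K\}.$$

For cheap $k$, (16) and Markov's inequality give $P^{i,k}(E_k)\ge1/8$. Then (13) and (15) give

$$P^{i,\infty}(E_k)\ge2^{-8}K^{-1/4}.$$

Since $v_{k+1}=4v_k$, each outcome belongs to at most $1+\log_4(64\log K)$ of the events $E_k$. The number of cheap $k$ is therefore at most

$$2^8K^{1/4}\big(1+\log_4(64\log K)\big)\le K/4$$

for large $K$. Consequently some $k\le K/2$ fails to be cheap for at least $M/6$ indices.

Fix this $k$ and put $\varepsilon_K=\Delta_k/2$ and $W=M\pi_kv_k$. If $\lambda_i=k$, every trial in $Q_i$ is counted by $N(\varepsilon_K)$. Also $\mathbb P(\lambda_i=k)\ge\pi_k/2$. Averaging over the labels,

$$\mathbb EN(\varepsilon_K)\ge\frac M6\cdot\frac{\pi_k}2\cdot\frac{v_k\log K}{16}=\frac{W\log K}{192}.\tag{17}$$

*The integral.* For large $K$ we have $g\le\Delta_0\le\sigma$, so $\Phi_L(g)\le2\sigma^2L^ng^{-n-2}$. On $Q_i\cap\{g>\varepsilon_K/2\}$,

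$$g(x)\ge c'\max\{\Delta_{\lambda_i},\Delta_k,L\|x-z_i\|\},$$

where $c'>0$ depends only on $\mathcal D$. Integration in polar coordinates shows that $Q_i$ contributes at most $Cv_{\min\{\lambda_i,k\}}$ to $I_L(g,\varepsilon_K)$, with $C$ depending only on $\mathcal D$.

For a label drawn from $(\pi_k)$, the mean of $v_{\min\{\lambda_i,k\}}$ is at most $3\pi_kv_k$. For the box labelled $\infty$, its value is $v_k\le W$. Hence $\mathbb EI_L(g,\varepsilon_K)\le4CW$.

Finally, $\varepsilon_K$ lies between fixed multiples of $L2^{-3K/2}$ and $L2^{-K}$, and $W\ge2^{K/2}\sigma^2/(4\varepsilon_K^2)$. For large $K$ this gives $W\ge\varepsilon_K^{-9/4}$ and $\log\log(1/\varepsilon_K)\le2\log K$. By (17), inequality (14) holds on average over the labels. It therefore holds for some labelling, which defines $\theta_K$. □

## 5 Conclusions

For a Lipschitz function, knowledge of $f^*$ suffices to make all trial points converge almost surely to one global minimum point, even under noise of unknown bounded variance. Proposition 4 identifies the classes, defined by moduli of continuity, to which this extends. For regular partitions and known $\sigma$, the count (6) is locally minimax optimal with exact evaluations. Under Gaussian noise its iterated logarithm is unavoidable on some functions, though we do not claim this for each function.

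Two points remain open. We do not know whether the term $\log(L/L_0)$ in the noisy bound is necessary. Also, Property 2 excludes trisection with centres as representatives, for which we prove convergence but not the count. The results are theoretical, and we report no numerical experiments.

## References

1. Bachoc, F., Cesari, T., Gerchinovitz, S.: Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. NeurIPS (2021)
2. Bartlett, P.L., Gabillon, V., Valko, M.: A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. ALT (2019)
3. Bubeck, S., Perchet, V., Rigollet, P.: Bounded regret in stochastic multi-armed bandits. COLT (2013)
4. Chen, L., Li, J., Qiao, M.: Towards instance optimal bounds for best arm identification. COLT (2017)
5. Farrell, R.H.: Asymptotic behavior of expected sample size in certain one sided tests. Ann. Math. Stat. **35**, 36–72 (1964)
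6. Feng, Q., Ma, T., Zhu, R.: Satisficing regret minimization in bandits: constant bound and light-tailed distribution. arXiv:2406.06802
7. Garivier, A., Ménard, P., Stoltz, G.: Explore first, exploit next: the true shape of regret in bandit problems. Math. Oper. Res. **44**, 377–399 (2019)
8. Jamieson, K., Malloy, M., Nowak, R., Bubeck, S.: lil' UCB: an optimal exploration algorithm for multi-armed bandits. COLT (2014)
9. Jones, D.R., Perttunen, C.D., Stuckman, B.E.: Lipschitzian optimization without the Lipschitz constant. J. Optim. Theory Appl. **79**, 157–181 (1993)
10. Korf, R.E.: Depth-first iterative-deepening: an optimal admissible tree search. Artif. Intell. **27**, 97–109 (1985)
11. Lattimore, T., Munos, R.: Bounded regret for finite-armed structured bandits. NeurIPS (2014)
12. Liuzzi, G., Lucidi, S., Piccialli, V.: A partition-based global optimization algorithm. J. Glob. Optim. **48**, 113–128 (2010)
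13. Locatelli, A., Carpentier, A.: Adaptivity to smoothness in X-armed bandits. COLT, PMLR **75**, 1463–1492 (2018)
14. Munos, R.: Optimistic optimization of a deterministic function without the knowledge of its smoothness. NeurIPS (2011)
15. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
16. Potfer, M., Perchet, V.: Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748 (2026)
17. Sergeyev, Y.D.: On convergence of "divide the best" global optimization algorithms. Optimization **44**, 303–325 (1998)
18. Stephens, C.P., Baritompa, W.: Global optimization requires global information. J. Optim. Theory Appl. **96**, 575–588 (1998)
19. Törn, A., Žilinskas, A.: Global Optimization. Springer, Berlin (1989)
20. Zhao, R.: The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986 (2026)
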